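# Provably Powerful Graph Networks, by Maximality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weisfeiler-Lehman (WL) tests are the usual yardstick for the expressive power of graph neural networks. Maron et al. (2019) showed that a network made of feature-wise multilayer perceptrons (MLPs) and matrix products can separate any two graphs that 3-WL separates. Their proof, like the later ones known to us, programs the network to imitate a refinement algorithm round by round.

We give a shorter proof that imitates nothing. Choose a network that assigns as many different colors as possible to pairs of vertices. No further matrix product can split one of its color classes, and a short induction shows that such a coloring determines the 3-WL histogram. The proof needs no multiset encoding, no initialization layer, no error estimate, and no appeal to the equivalence of 3-WL with the folklore 2-WL test. For ReLU networks it uses no outside result. The same choice proves the companion theorem that $k$-order networks have $k$-WL power.

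## 1 Introduction

Message passing networks cannot separate graphs that color refinement fails to separate, such as a hexagon and a pair of triangles (Morris et al., 2019; Xu et al., 2019). Maron et al. (2019) gave two ways past this barrier. First, networks operating on $k$-order tensors are at least as strong as $k$-WL. Second, and this is their main theorem, tensors of order two already give 3-WL power when the network may multiply matrices.

In their proof, the main obstacle is to represent multisets of colors injectively inside the network. The goal of this paper is to show that the obstacle can be avoided. On finitely many graphs a network produces a bounded number of colors, so some network produces the most. Any quantity that one more layer could compute is then already a function of these colors. We need this only for a single count at a time, so nothing has to be encoded.

We prove both theorems for the original architectures and inputs. We also obtain the stronger form given in the appendices of Maron et al., in which one network serves an entire finite family of graphs.

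## 2 Previous work

**Networks that simulate WL.** Maron et al. (2019) encode multisets by power-sum multi-symmetric polynomials and approximate these by MLPs. This simulates the folklore test on pairs (2-FWL), whose equivalence with 3-WL they quote. Geerts (2020) gives smaller simulations in related architectures, adapting the positional encoding of Xu et al. (2019) and the construction of Morris et al. (2019). Azizian and Lelarge (2021) determine the separating power of folklore networks of every order. Hordan et al. (2024) use density and analyticity to show that scalar features with generic weights suffice for analytic non-polynomial activations.

**Stable colorings.** The combinatorial ingredients of our proof are classical. Products of the indicator matrices of color classes go back to Weisfeiler and Leman (1968), and property (3) below is the intersection number condition of a coherent configuration. Geerts (2018) builds these indicator matrices round by round in a matrix query language. It is folklore that a stable coloring which refines the initial one also refines every WL round. Grohe (2021) gives a direct proof that $k$-FWL and $(k+1)$-WL are equivalent. Our passage from pairs to triples is a version of one direction of that equivalence, shortened because the pair coloring is already stable.

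Our contribution is to obtain the stable coloring from a maximal network, which removes the simulation. We have not seen this argument used for these theorems.

## 3 Preliminaries

A graph $G=(V,E,d)$ is finite, simple and undirected, with vertex colors $d:V\to\mathbb R^e$. Throughout, $\mathcal G$ is a finite family of graphs with disjoint vertex sets. A *tuple* is a tuple of vertices from one member of $\mathcal G$, and a running vertex in a sum or a multiset $\{\!\{\cdot\}\!\}$ ranges over that member.

For functions $f,g$ on tuples, we say that $f$ **determines** $g$ if $g=\varphi\circ f$ for some map $\varphi$. The same $\varphi$ must serve all graphs in $\mathcal G$. In this case the multiset of $f$-values on any set of tuples determines the multiset of $g$-values, by applying $\varphi$ to each element.

### 3.1 Invariant graph networks

An MLP alternates affine maps with an entrywise activation $\sigma$, which we assume to be continuous and not a polynomial. A graph enters a network as the tensor

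$$c_0(x,y)=\big(\mathbf 1[x=y]\,d(x),\ \mathbf 1[xy\in E],\ \mathbf 1[x=y]\big).$$

This is the input used by Maron et al. (2019, Appendix D). A $k$-order network may instead generate the last channel as a constant term of its first layer, as in their Appendix C.

A *$k$-order network* has the form $m\circ h\circ L_t\circ\sigma\circ\cdots\circ\sigma\circ L_1$. Each $L_i$ is an affine map between tensors of order at most $k$ and is *equivariant*, meaning that it commutes with relabeling the vertices. The map $h$ is linear and *invariant*, meaning that relabeling does not change its value, and $m$ is an MLP. Applying an MLP to the feature vector of each tuple is a special case of such layers. Every layer we use is given by one formula for all graph sizes.

### 3.2 The Weisfeiler-Lehman test

Let $k\ge2$. The initial color $C^0(v)$ of a $k$-tuple $v$ records the colors of its entries, which entries are equal, and which are adjacent. Write $v[j\leftarrow w]$ for $v$ with its $j$-th entry replaced by $w$. The $k$-WL update is

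$$C^{l+1}(v)=\big(C^l(v),M^l_1(v),\dots,M^l_k(v)\big),\qquad M^l_j(v)=\{\!\{\,C^l(v[j\leftarrow w])\mid w\,\}\!\}.\tag{1}$$

The *histogram* of a coloring on $G$ is the multiset of its values on the tuples of $G$. The test *distinguishes* two graphs if their histograms of $C^l$ differ for some $l$.

The test treats all positions alike, which gives the following fact (Appendix A).

**Lemma 1.** *For every $l$ and every permutation $\pi$ of the positions, $C^l(v)$ determines $C^l(v^\pi)$, where $v^\pi=(v_{\pi(1)},\dots,v_{\pi(k)})$.*

## 4 Colors computed by networks

We regard the feature vector that a network assigns to a tuple as the tuple's color. Since $\mathcal G$ is finite, only finitely many colors occur. This has two consequences.

**Exact recoloring.** An MLP can recolor in any way we like. This standard fact is proved in Appendix B.

**Proposition 1.** *Every map from a finite subset of $\mathbb R^a$ to $\mathbb R^b$ is the restriction of an MLP.*

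We therefore specify MLPs only by their values on the vectors that occur.

**Maximality.** Let $c$ and $f$ be functions on the same finite set.

> If the pair $(c,f)$ takes no more values than $c$, then $c$ determines $f$.

Indeed, otherwise $f$ would split a color class of $c$, and the pair would take more values.

## 5 $k$-order networks have $k$-WL power

**Theorem 1.** *Let $k\ge 2$ and let $\mathcal G$ be a finite family of graphs. There is a $k$-order network $F$ such that $F(G)\ne F(G')$ whenever $k$-WL distinguishes $G,G'\in\mathcal G$. Every $k$-order network takes equal values on isomorphic graphs.*

The idea is to take a network with the most colors on $k$-tuples, among those whose coloring determines $C^0$. A further layer could count the vertices $w$ for which $v[j\leftarrow w]$ has a given color, so the color of $v$ already determines this count. The update (1) therefore never yields information that the network lacks. Appendix C gives the full proof.

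## 6 Matrix multiplication gives 3-WL power

The model of Maron et al. (2019) is

$$F=m\circ h\circ B_t\circ\cdots\circ B_1,\tag{2}$$

with $h$ and $m$ as before. Each *block* $B_i$ has three MLPs $m_1,m_2,m_3$. It turns a coloring $c$ of pairs into the coloring

$$(x,y)\ \longmapsto\ \Big(m_3\big(c(x,y)\big),\ \sum_z m_1\big(c(x,z)\big)\,m_2\big(c(z,y)\big)\Big),$$

where the product is taken channel by channel.

For intuition, let $\mathcal G$ consist of a hexagon and a pair of triangles, without vertex colors. All edges have the same input color. Taking $m_1$ and $m_2$ to be the indicator of this color, a block counts common neighbors. It writes $0$ on the edges of the hexagon and $1$ on the edges of the triangles. So the input coloring is not maximal, and the block that enlarges it also separates the two graphs.

**Theorem 2.** *Let $\mathcal G$ be a finite family of graphs. There is a network $F$ of the form (2) such that $F(G)\ne F(G')$ whenever 3-WL distinguishes $G,G'\in\mathcal G$. Every network of the form (2) takes equal values on isomorphic graphs.*

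The proof, given in full in Appendix D, has three steps. For a network with the most colors, the color of $(x,y)$ determines the number of paths $x,z,y$ with any two prescribed colors. By induction, the colors of the three sides of a triple then determine its 3-WL color in every round. Counting the colors of pairs therefore separates the graphs.

**Relation to earlier proofs.** The original proof uses a generating theorem for multi-symmetric polynomials, the Stone–Weierstrass theorem, a perturbation argument, an initialization block, and the equivalence of 2-FWL with 3-WL. The simulations in Section 2 improve the encoding step. They still match the network with 2-FWL in each round, and they reach 3-WL only through the equivalence. Here one maximal choice replaces the whole simulation. The passage to 3-WL, which those proofs leave to the literature, is included and is the longest part of what remains.

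**Size of the network.** The proof uses maximality only against blocks that multiply two indicator matrices. The network can thus be found greedily, by appending such a block as long as it splits a color class. If $\mathcal G$ has $N$ pairs in total, this stops after fewer than $N$ blocks. Letting $m_3$ number the current colors by $1,2,\dots$, each of these blocks performs one product of $0/1$ matrices and outputs two channels of integers between $0$ and $N$.

## 7 Conclusions

Both expressiveness theorems of Maron et al. (2019) follow from one observation: if a model can retain its colors while appending a count, then its most refined coloring is stable under that count. Like the original theorems, the argument concerns the existence of weights for a finite family of graphs. It does not address generic weights or infinite families, for which we refer to Hordan et al. (2024).

## A Proof of Lemma 1

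For $l=0$ the claim is immediate from the definition. Suppose that $C^l(v^\pi)=\varphi(C^l(v))$ for all $v$. Since $v^\pi[j\leftarrow w]=(v[\pi(j)\leftarrow w])^\pi$, the multiset $M^l_j(v^\pi)$ is the image of $M^l_{\pi(j)}(v)$ under $\varphi$. By (1), $C^{l+1}(v)$ determines $C^{l+1}(v^\pi)$. ∎

## B Proof of Proposition 1

Let $f:S\to\mathbb R^b$ with $S\subset\mathbb R^a$ finite. If $\sigma$ is the ReLU, choose $\delta>0$ no larger than any $\ell_1$-distance between distinct points of $S$. Then

$$u\mapsto\sum_{s\in S}f(s)\,\sigma\big(1-\|u-s\|_1/\delta\big)$$

agrees with $f$ on $S$. It is an MLP because $|t|=\sigma(t)+\sigma(-t)$.

For any other continuous non-polynomial $\sigma$, we use the universal approximation theorem: the functions $u\mapsto\sigma(\langle\alpha,u\rangle+\beta)$ span a dense subspace of $C(K)$ for every compact $K\subset\mathbb R^a$ (Leshno et al., 1993). For $K=S$ the space $C(K)$ is finite dimensional, so they span all of it. Apply this to each coordinate of $f$. ∎

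## C Proof of Theorem 1

Relabeling the vertices commutes with each $L_i$ and with $\sigma$, and does not affect $h$. This gives the statement about isomorphic graphs.

**A maximal network.** The tensor $v\mapsto(c_0(v_r,v_s))_{r,s\le k}$ is an equivariant linear function of the input, and it determines $C^0$. Follow it by any finite number of *steps*. A step applies an MLP feature-wise and then, for some $j$, replaces the last channel $Y$ by $v\mapsto\sum_wY(v[j\leftarrow w])$. This replacement is also linear and equivariant. Among the resulting colorings that determine $C^0$, choose $c$ with the most colors on the $k$-tuples of $\mathcal G$.

For a color $p$ and a position $j$, one more step with the MLP $u\mapsto(u,\mathbf 1[u=p])$ produces

$$\big(c(v),\ \#\{w: c(v[j\leftarrow w])=p\}\big).$$

This still determines $C^0$, so by maximality $c$ determines the count. As $p$ is arbitrary, $c(v)$ determines $\{\!\{c(v[j\leftarrow w])\mid w\}\!\}$ for each $j$.

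**Comparison with $k$-WL.** If $c$ determines $C^l$, it therefore determines each $M^l_j$, and hence $C^{l+1}$. By induction, $c$ determines every $C^l$.

**Histogram.** Recolor $c$ by one-hot vectors, let $h$ sum over all tuples, and let $m$ be the identity. After merging consecutive affine maps, this is a $k$-order network. It outputs the histogram of $c$, which determines the histogram of every $C^l$. ∎

## D Proof of Theorem 2

A block commutes with relabeling the vertices, since relabeling only reorders the sum over $z$. As $h$ is invariant, isomorphic graphs receive equal outputs.

**A maximal network.** Consider all finite sequences of blocks whose output coloring determines the input $c_0$. The empty sequence is one of them. Choose one whose coloring $c$ has the most colors on the pairs of $\mathcal G$. This is possible because there are finitely many pairs.

For colors $p,q$, append a block in which $m_1$ and $m_2$ are the indicators of $p$ and $q$, and $m_3$ is the identity. It outputs

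$$\big(c(x,y),\ \#\{z: c(x,z)=p,\ c(z,y)=q\}\big).$$

This still determines $c_0$, so by maximality $c$ determines the count. As $p,q$ are arbitrary,

$$c(x,y)\quad\text{determines}\quad\{\!\{\,(c(x,z),c(z,y))\mid z\,\}\!\}.\tag{3}$$

**Comparison with 3-WL.** Put

$$T(x,y,z)=\big(c(x,y),c(x,z),c(z,y)\big),\qquad D^l(x,y)=\{\!\{\,C^l(x,y,z)\mid z\,\}\!\}.$$

By (3), $c(x,y)$ determines $\{\!\{T(x,y,z)\mid z\}\!\}$. Hence

$$\text{if $T$ determines $C^l$, then $c$ determines $D^l$.}\tag{4}$$

We show by induction that $T$ determines $C^l$ for all $l$.

Let $l=0$. Since $c$ determines $c_0$, the value $T(x,y,z)$ determines the equalities and adjacencies among $x,y,z$. For the vertex colors, note that the color of a pair reveals whether the pair is diagonal. In the multiset (3), the only diagonal first entry is $c(x,x)$, and the only diagonal second entry is $c(y,y)$. So $c(x,y)$ determines $d(x)$ and $d(y)$, and likewise $c(x,z)$ determines $d(z)$. Thus $T$ determines $C^0$.

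Now suppose that $T$ determines $C^l$. The color $C^{l+1}(x,y,z)$ consists of $C^l(x,y,z)$ and the three multisets

$$\{\!\{C^l(w,y,z)\mid w\}\!\},\qquad \{\!\{C^l(x,w,z)\mid w\}\!\},\qquad \{\!\{C^l(x,y,w)\mid w\}\!\}.$$

By Lemma 1, these are determined by $D^l(z,y)$, $D^l(x,z)$ and $D^l(x,y)$, respectively. By (4), those are in turn determined by $c(z,y)$, $c(x,z)$ and $c(x,y)$. So $T$ determines $C^{l+1}$.

**Histogram.** Append a block in which $m_3$ recolors $c$ by one-hot vectors and $m_1=m_2=0$. Let $h$ sum the one-hot channels over all pairs, and let $m$ be the identity. Then $F(G)$ is the histogram of $c$ on $G$.

By (4), $F(G)$ determines the multiset union of the $D^l(x,y)$ over all pairs of $G$, which is the histogram of $C^l$ on $G$. Hence if $F(G)=F(G')$ for $G,G'\in\mathcal G$, their 3-WL histograms agree in every round. ∎
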